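# A Short Proof for Anytime Causal Inference with Exhaustive Adjacency Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fast Causal Inference (FCI) algorithm infers causal ancestry from conditional independence, allowing for latent variables and selection bias. The main theorem of Spirtes (2001) says that, given an oracle, its output remains correct when only conditioning sets of size at most n are tested. I give a short, self-contained proof of this theorem for the algorithm as printed there, in which the last stage of the adjacency search ranges over all such sets. The proof rests on one inclusion between two subgraphs of the causal graph. It constructs no auxiliary causal model and does not assume that unrestricted FCI is correct. I also show that the theorem is false if that stage is confined to the customary Possible-D-Sep sets. On an example with selection bias and n = 5, that version keeps an edge it should delete and outputs a false arrowhead.

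## 1 INTRODUCTION

When causal relations are modeled by a directed acyclic graph (DAG), independence facts about the measured variables constrain which variables can be ancestors of which. The FCI algorithm extracts such constraints even when some variables are hidden and the sample is selected (Spirtes, Glymour, and Scheines 1993, Spirtes, Meek, and Richardson 1999). Tests with large conditioning sets are costly and unreliable, so it matters whether they can be skipped. Theorem 7 of Spirtes (2001) says that they can.

Two kinds of argument have been used in this area. The first enlarges the true graph by joining every pair that no small set separates. Spirtes shows that this preserves the small separations, using six lemmas that include an induction over conditioning sets and a case analysis for splicing paths. He then appeals to the correctness of unrestricted FCI. Kocaoglu (2023) develops a similar closure for DAGs without latent or selection variables.

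The second kind reads each orientation as a statement about ancestors and checks it directly (Claassen and Heskes 2011, Colombo et al. 2012). I follow this route. Lemma 3 below is in substance the unshielded triple rule and the discriminating path rule of Colombo et al., merged into one statement.

The simplification lies in how that statement is proved. By a known criterion, d-separation is ordinary disconnection in a pruned subgraph (Darwiche 2009, Chapter 4, a variant of the criterion of Lauritzen et al. 1990). I observe that one pruned subgraph is contained in another (Lemma 2). Both rules then follow at once, with no analysis of the directions of d-connecting paths. Restricting a conditioning set to ancestors, as Lemma 2 does, is a standard device (Tian, Paz, and Pearl 1998). The pruning criterion is reproved here, so the proof of the main theorem uses no outside result.

One qualification is needed. As printed in Spirtes (2001), the adjacency search is exhaustive, probably through a misprint (Section 4). I prove the theorem for that algorithm, and for every run of the customary algorithm that finds the right adjacencies. The customary algorithm does not always find them (Theorem 3), so the qualification cannot be dropped.

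## 2 CAUSAL DAGS

Let G be a finite DAG whose vertices are divided into observed variables **O**, selection variables **S**, and latent variables **L**. Every vertex counts as its own ancestor. Write An(**T**) for the set of ancestors of members of **T** ∪ **S**, and abbreviate An({A,B}) to An(A,B). Thus An(∅) consists of the ancestors of **S**, and An(A,B) = An(A) ∪ An(B). Two facts will be used repeatedly.

(a) If **T** ⊆ An(**U**), then An(**T**) ⊆ An(**U**).

(b) If A ≠ B and A ∈ An(B) \ An(∅), then B ∉ An(A).

The first is transitivity. In the second, A is a proper ancestor of B, so B is an ancestor neither of A nor of **S**.

A path has distinct vertices and may traverse edges in either direction. An interior vertex is a **collider** if both of its edges on the path point into it. A path **d-connects** its endpoints given a set if every collider is an ancestor of a member of the set and no other vertex of the path is in the set.

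For distinct X, Y ∈ **O** and **Z** ⊆ **O** \ {X,Y}, say that **Z separates** X and Y if no path d-connects them given **Z** ∪ **S**. Two observed variables are **n-inseparable** if no set of size at most n separates them.

As in Spirtes (2001), statistical tests are replaced by an oracle. The **n-oracle** for G answers "yes" to (X,Y,**Z**) exactly when |**Z**| ≤ n and **Z** separates X and Y. The class **n-O-Equiv**(G) consists of the DAGs with observed variables **O** that have the same n-oracle as G.

## 3 PARTIAL ANCESTRAL GRAPHS

In a partial ancestral graph (PAG), each end of an edge carries a tail, an arrowhead, or a circle, and ∗ stands for any of these. The middle vertex of a path ⟨A,B,C⟩ may also be **underlined**. Such a triple is **unshielded** if A and C are not adjacent. By convention, an unshielded triple is underlined unless both of its edges have arrowheads at B.

A PAG π **n-represents** G if the following clauses hold, the last three in every DAG in **n-O-Equiv**(G).

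1. The vertex set of π is **O**.
2. Every edge has one of the forms →, ↔, o→, o—o.
3. No pair of vertices has more than one edge.
4. Two vertices are adjacent exactly when they are n-inseparable.
5. If A → B, then A ∈ An(B) \ An(∅).
6. If A ∗→ B, then B ∉ An(A).
7. If B is underlined in ⟨A,B,C⟩, then B ∈ An(A,C).

## 4 FAST CAUSAL INFERENCE ALGORITHM

In the steps below, to **try** a set for an edge between X and Y is to submit it to the oracle. If the answer is "yes", the edge is deleted and the set is stored as Sepset(X,Y) = Sepset(Y,X).

**A.** Start from the complete graph on **O**.

**B.** In rounds m = 0, 1, 2, …, for each ordered pair X, Y that is still adjacent, try the m-element sets of current neighbors of X other than Y. Stop when no such sets exist.

**C.** For each unshielded triple ⟨X,B,Y⟩ with B ∉ Sepset(X,Y), put arrowheads at B on both edges.

**D.** Compute the Possible-D-Sep sets from the current graph. For each remaining edge between X and Y, try the subsets of Possible-D-Sep(X,Y) \ {X,Y} and of Possible-D-Sep(Y,X) \ {X,Y}.

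**E.** Reset every edge to o—o.

**F.** Apply the rule of step C again.

**G.** Apply the following rules until nothing changes.

- (i) If A and B are adjacent and there is a directed path from A to B, orient A ∗→ B.
- (ii) If A ∗→ B and B is underlined in ⟨A,B,C⟩, orient B → C.
- (iii) If A ∗→ B ←∗ C, the triple ⟨A,D,C⟩ is unshielded and underlined, and D is adjacent to B, orient D ∗→ B.
- (iv) If A ∗→ B → C and A ∗—o C, orient A ∗→ C.
- (v) Suppose ⟨X,V₁,…,Vₖ,B,Y⟩ is a path with k ≥ 1, X and Y are not adjacent, and each Vᵢ is a collider on the path with Vᵢ → Y. If B ∈ Sepset(X,Y), underline B in ⟨Vₖ,B,Y⟩. Otherwise orient Vₖ ∗→ B ←∗ Y.

Step D has two readings. Call a path **admissible** if each three consecutive vertices on it form a collider or a triangle.

- **Exhaustive step D.** The definition printed in Spirtes (2001) puts V in Possible-D-Sep(X,Y) if there is an admissible path between X *and* Y. The edge being tested is such a path, so every V qualifies. With an n-oracle, step D then tries all sets of size at most n, using O(|**O**|ⁿ⁺²) queries.
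- **Local step D.** The customary definition (e.g. Colombo et al. 2012, Definition 3.3) requires an admissible path between X *and* V.

## 5 ANYTIME FAST CAUSAL INFERENCE ALGORITHM

The anytime algorithm is FCI run with an n-oracle. The first theorem is the main theorem (Theorem 7) of Spirtes (2001). All proofs are in the Appendix.

**Theorem 1:** If FCI with exhaustive step D is given an n-oracle for G, its output n-represents G. The same holds for every run with local step D that leaves only n-inseparable pairs adjacent. Both statements remain true if step G is stopped early.

The same lemmas also give the companion result, Theorem 8 of that paper. In a PAG, an interior vertex of a path is a **definite non-collider** if it is underlined there or has a tail on one of its two edges. A path **definitely d-connects** its endpoints given **Z** if:

- every collider has a descendant in **Z**;
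- no definite non-collider is in **Z**;
- every other interior vertex is outside **Z** and has a descendant in **Z**.

Descendants are here taken along directed paths of the PAG. Two sets are connected, in either sense, if some member of one is connected to some member of the other.

**Theorem 2:** Let π be the output of a completed run of FCI with exhaustive step D and an n-oracle for G. If **X**, **Y**, **Z** ⊆ **O** are disjoint and |**Z**| ≤ n, then **X** and **Y** are definitely d-connected given **Z** in π if and only if they are d-connected given **Z** ∪ **S** in G.

Like the original proof of this companion result, mine quotes the corresponding theorem for unrestricted FCI. Theorem 1 does not depend on it.

**Theorem 3:** There is a DAG with selection variables and 28 observed variables on which FCI with local step D and a 5-oracle violates clauses 4 and 6, whatever the order of its tests.

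The original argument overlooks this possibility when it identifies the oracle for the enlarged DAG with the n-oracle for G. These agree on sets of size at most n, but a local search may need a larger set to delete an edge.

## 6 APPENDIX

For distinct X, Y ∈ **O** and **Z** ⊆ **O** \ {X,Y}, the **pruned graph** P(X,Y,**Z**) is the subgraph of G induced on An({X,Y} ∪ **Z**), with all edges out of **Z** ∪ **S** removed. Its components are taken without regard to edge directions.

**Lemma 1** (Darwiche 2009)**:** **Z** separates X and Y if and only if they lie in different components of P = P(X,Y,**Z**).

Proof. On a path that d-connects X and Y given **Z** ∪ **S**, every vertex is an ancestor of an endpoint or of a collider, and no edge is out of **Z** ∪ **S**. So the path lies in P.

Conversely, let U be a path from X to Y in P with as few colliders as possible. Any member of **Z** ∪ **S** on U is a collider. Suppose some collider C is not an ancestor of **Z** ∪ **S**. Then C has a directed path D to an endpoint, say X, and D avoids **Z** ∪ **S**, so it lies in P. Let W be the last vertex of D on the part of U from C to Y. Following D backward from X to W, and then U from W to Y, gives a path in P with fewer colliders. This is impossible, so U is d-connecting. Q.E.D.

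**Lemma 2:** Let |**Z**| ≤ n. If A and B are n-inseparable and lie in different components of P = P(X,Y,**Z**), then A ∈ **Z** ∩ An(B) or B ∈ **Z** ∩ An(A).

Proof. Put **T** = (**Z** ∩ An(A,B)) \ {A,B}. Since |**T**| ≤ n, Lemma 1 shows that A and B are connected in P(A,B,**T**). By (a), the vertex set of this graph is An(A,B), which is contained in that of P. Hence some edge of P(A,B,**T**) is missing from P.

That edge is out of a member of (**Z** ∩ An(A,B)) \ **T**, that is, out of A or B. Say it is A → C, with A ∈ **Z**. Now C ∈ An(A,B), and by acyclicity C is not an ancestor of A. So C ∈ An(B), and therefore A ∈ An(B). Q.E.D.

**Lemma 3:** Suppose **Z** separates X and Y, and |**Z**| ≤ n. Let X = V₀, V₁, …, Vₖ, Vₖ₊₁ = B, Y be distinct observed variables, with k ≥ 0 and consecutive ones n-inseparable. Suppose that Vᵢ ∈ An(Y) \ An(Vᵢ₋₁,Vᵢ₊₁) for 1 ≤ i ≤ k. Then B ∈ **Z** if and only if B ∈ An(Vₖ,Y).

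Proof. All terms of the sequence except possibly B lie in P = P(X,Y,**Z**). If B does not, both conditions fail.

If B does, then by Lemma 1 some two consecutive terms lie in different components of P. By Lemma 2, one of the two is in **Z** and in An of the other. It is not X or Y, which are outside **Z**, and by hypothesis it is none of V₁, …, Vₖ. So it is B, and both conditions hold. Q.E.D.

**Proof of Theorem 1.** An edge is deleted only when a separating set of size at most n is found. Exhaustive step D finds one whenever one exists, and for local step D this is assumed. Hence clauses 1, 3 and 4 hold, and every nonadjacent pair is separated by its Sepset, which has size at most n.

Call a tail, arrowhead, or underline *true* if it satisfies the condition of clause 5, 6, or 7, respectively, in G. I show by induction that every mark made after step E is true.

For step F, apply Lemma 3 with k = 0. In an unshielded triple ⟨X,B,Y⟩, we have B ∈ Sepset(X,Y) exactly when B ∈ An(X,Y). So the new arrowheads and the conventional underlines are true. For step G, take the rules in turn.

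- (i) The tails on the directed path give A ∈ An(B) \ An(∅). So B ∉ An(A) by (b).
- (ii) From B ∈ An(A,C) and B ∉ An(A) we get B ∈ An(C) \ An(∅). So C ∉ An(B) by (b).
- (iii) From D ∈ An(A,C) and B ∉ An(A,C) we get B ∉ An(D) by (a).
- (iv) From B ∈ An(C) and B ∉ An(A) we get C ∉ An(A) by (a).
- (v) The marks that the rule requires supply the hypotheses of Lemma 3 with **Z** = Sepset(X,Y). Its conclusion justifies both branches of the rule.

A tail and an arrowhead at the same end of an edge cannot both be true, so neither is ever overwritten, and no new conventional underlines arise. A tail is written only together with an arrowhead at the other end, which gives clause 2.

Finally, the run depends on G only through its n-oracle. It is therefore also a run for any DAG in **n-O-Equiv**(G), and the same argument shows that the marks are true in that DAG. Q.E.D.

This completes the proof of the main theorem. The rest of the Appendix concerns Theorems 2 and 3.

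**Proof of Theorem 2.** I use the following result of Spirtes, Meek, and Richardson (1999), restated as Theorem 6 in Spirtes (2001).

> If FCI is given an unrestricted oracle for a DAG, then for all disjoint **X**, **Y**, **Z** ⊆ **O**, the sets **X** and **Y** are definitely d-connected given **Z** in its output exactly when they are d-connected in the DAG given **Z** and the selection variables.

Following Spirtes (2001), enlarge G to G⁺ by adding, for each n-inseparable pair A, B:

- the edge A → B, if A ∈ An(B) and B ∉ An(A);
- a new latent common parent, if A ∉ An(B) and B ∉ An(A);
- a new selection variable as a common child, if A ∈ An(B) and B ∈ An(A). By (b), both are then in An(∅).

Take a topological order of G that lists An(∅) first. Every added edge between old vertices respects it, and the new vertices are sources or sinks, so G⁺ is acyclic. For **T** ⊆ **O**, the set An(**T**) together with all new vertices is closed under taking parents in G⁺. Hence An(**T**) has the same old vertices in G⁺ as in G.

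Let |**Z**| ≤ n. The pruned graph of G⁺ for (X,Y,**Z**) thus contains P = P(X,Y,**Z**) and has the same old vertices. An addition links A and B in it only if both lie in P, with A ∉ **Z** in the first case and A, B ∉ **Z** in the third. In all three cases the conclusion of Lemma 2 fails, so A and B were already connected in P. By Lemma 1, G and G⁺ have the same separations by sets of size at most n.

The pairs that no set separates in G⁺ are therefore exactly the n-inseparable pairs of G. So unrestricted FCI on G⁺ finds the adjacencies of π. (By the quoted result, a pair that it leaves adjacent cannot be separated.) Steps F and G consult Sepsets only in the situations covered by Lemma 3. By that lemma, applied also to G⁺ with bound |**O**|, the answers depend only on An, and so agree in the two runs. Applying the rules in the same order, unrestricted FCI on G⁺ outputs π. The quoted result, with the agreement of G and G⁺ on sets of size at most n, gives the theorem. Q.E.D.

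**Proof of Theorem 3.** The observed variables are X, Y, W and five *blocks* {Aᵢ, Aᵢ′, Zᵢ, Bᵢ, Bᵢ′}, for i = 1, …, 5. Form an undirected graph Γ by joining:

- each of Aᵢ and Aᵢ′ to X and to Zᵢ;
- each of Bᵢ and Bᵢ′ to Zᵢ and to Y;
- W to Y and to every Zᵢ.

For each edge of Γ, let G have a selection variable whose parents are the two ends of that edge. G has no other edges and no latent variables. Separation in G is then ordinary separation in Γ. Every observed variable is in An(∅), so *any* arrowhead violates clause 6.

A set separating X from Y, or X from W, must meet each block. If it meets a block in only one vertex, that vertex must be Zᵢ. So for each of these pairs, the only separating set of size at most 5 is **Z** = {Z₁,…,Z₅}.

*Step B.* Edges of Γ are never deleted. A vertex with d ≤ 5 neighbors in Γ is separated by them from every other vertex, so it loses all its other edges by the end of round d. This covers the A's and B's (d = 2) and the Zᵢ (d = 5). The only remaining pairs outside Γ are XY and XW, and both survive round 4.

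In round 4, therefore, {Aᵢ,Aᵢ′,Y,W} consists of neighbors of X, and it separates X from Zᵢ. Likewise {Bᵢ,Bᵢ′,X,W} consists of neighbors of Y, and it separates Y from Zᵢ. So when round 5 begins, no Zᵢ is adjacent to X or Y, and the edge XY survives. The edge XW is deleted with Sepset **Z**, since **Z** consists of neighbors of W. Step B thus ends with Γ plus the edge XY, a graph with no triangles.

*Step C.* If both edges of an unshielded triple are in Γ, its middle vertex is in the Sepset. The other triples are ⟨Aᵢ,X,Y⟩ and ⟨X,Y,Bᵢ⟩, their primed versions, and ⟨X,Y,W⟩.

Sepset(Aᵢ,Y) has at most two members, so it misses some block other than the i-th. It must contain X, or there would be an unblocked path from Aᵢ through X and that block to Y. In the same way Sepset(X,Bᵢ) contains Y, and the primed cases are identical. But Y ∉ Sepset(X,W). So the only arrowheads are those of X ∗→ Y ←∗ W.

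*Step D onward.* The only admissible paths are the single edges and ⟨X,Y,W⟩. None leads from X or Y to a Zᵢ, so local step D never tries **Z** for XY. That edge remains, which violates clause 4. Step F then orients X o→ Y ←o W. Every rule of step G that changes an endpoint writes an arrowhead, so the graph contains an arrowhead from then on, which violates clause 6. Q.E.D.

**Remark.** The local search can be made to orient correctly. After step D, try every subset of every stored Sepset for each remaining edge, omitting subsets that contain an end of the edge. The proof of Lemma 2 needs only that no subset of **Z** separates A and B. So the proof of Theorem 1 then yields every clause except 4. These extra tests are similar to those of Colombo et al. (2012).
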